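# On Certifiable Blind Separability of Independent Stationary Sources

Claude

*Autonomous unpublished manuscript*

**A blind source separation algorithm returns signals, but no guarantee that they are the sources. This letter determines when such a guarantee can be computed from one record of a noiseless, invertible linear mixture. A certificate is a confidence set for the unmixing matrix that keeps its level at every record length and for all independent stationary sources, with no condition on moments or memory. For jointly ergodic sources, certificates that shrink to the truth exist at every level if and only if no source is periodic and, for every lag $p$, no two sources have lag-$p$ differences that are gaussian with proportional autocovariances. One construction serves all such sources. It rests on a delayed form of the Darmois–Skitovich theorem. If independence is weakened to uncorrelatedness, no valid confidence set shrinks. We also give an equally valid error bound for the temporal predictability method, computed by convex optimization. For smooth equivariant algorithms and certifiable short-memory sources, a second bound asymptotically equals a quantile of the true error, at an arbitrarily small cost in level.**

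## 1 Introduction

In blind source separation (BSS), one observes

$$\mathbf x(t)=\mathbf A\mathbf s(t),\qquad t=1,\dots,T, \tag{1.1}$$

where the invertible matrix $\mathbf A\in\mathbb R^{n\times n}$, $n\ge2$, and the sources $s_1,\dots,s_n$ are unknown. The task is to find $\mathbf W$ such that $\mathbf{WA}$ is a generalized permutation, that is, has exactly one nonzero entry in each row and column. Nongaussianity makes this possible in the limit of infinite data (Comon, 1994), and so does spectral diversity (Tong, Liu, Soon, & Huang, 1991).

Stone (2001) proposed to separate sources by maximizing temporal predictability. Xie, He, and Fu (2005) corrected the conjecture behind the method, and Xie, Zhou, Yang, and Fu (2009) showed that it can separate the sources exactly when their autocorrelations differ. The latter authors also raised a second question. The signal-to-noise ratio (SNR) of an output cannot be computed without the sources, so can a separation be evaluated from the observations alone? They proposed a reliability index built from eigenvalue gaps, with an empirical threshold.

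Existing answers are heuristic, asymptotic, or restricted to independent samples. Meinecke, Ziehe, Kawanabe, and Müller (2001) assess reliability by resampling. Miettinen et al. (2016) derive limit distributions for linear processes. Rank and permutation methods are available for independent samples (Ilmonen & Paindaveine, 2011; Matteson & Tsay, 2017; Drautzburg & Wright, 2023).

For general stationary signals, one might test the outputs of each candidate $\mathbf W$ for independence. The shift test does so with a finite-sample level (Harris, 2020; Yuan & Shou, 2024), and Yao and Zhou (2026) made it consistent for processes that share no Koopman eigenvalue. However, no valid test detects all dependence between ergodic processes (Ryabko, 2019), and shared eigenvalues are an obstruction (Yao & Zhou, 2026). Two badly separated outputs that contain the same sinusoid belong to this class.

This letter gives a necessary and sufficient condition under which a separation of independent, jointly ergodic sources can be certified (theorem 3). To our knowledge it is the first such condition, and it is strictly stronger than identifiability. We avoid the obstruction by testing a different property: whether two outputs remain an instantaneous mixture after one of them is delayed. Theorem 2 shows that, under the same condition, this property characterizes the sources. We then derive a computable error bound for the temporal predictability method (theorem 4) and an asymptotically exact bound for smooth algorithms and short-memory sources (theorem 5).

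Except in theorem 1, the sources are mutually independent, strictly stationary real processes on $\mathbb Z$. They are *jointly ergodic* if the vector process $\mathbf s$ is ergodic. Constants count as gaussian, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2 Covariance Rate and Certificates

For $0\le\lambda\le1$, the prediction error used by Stone satisfies

$$f^{(\lambda)}(t)=\lambda f^{(\lambda)}(t-1)+s(t)-s(t-1),\qquad f^{(\lambda)}(1)=0. \tag{2.1}$$

If $s$ is ergodic with finite variance and spectral measure $\mu_s$, the sample variance of $f^{(\lambda)}$ tends to

$$c_s^\lambda=\int\frac{|1-e^{i\omega}|^2}{|1-\lambda e^{i\omega}|^2}\,d\mu_s(\omega), \tag{2.2}$$

where the integrand is 1 for $\lambda=1$. The covariance rate of $s$ is $\gamma_s=c_s^{\lambda_L}/c_s^{\lambda_S}$. Let $\hat{\mathbf C}^\lambda$ be the sample covariance matrix of the filtered observations. The temporal predictability method unmixes with the generalized eigenvectors of $(\hat{\mathbf C}^{\lambda_L},\hat{\mathbf C}^{\lambda_S})$.

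Let $\mathcal W$ be the compact set of $n\times n$ matrices with rows of unit length. Let $\mathcal W(\mathbf A)$ be the finite subset on which $\mathbf{WA}$ is a generalized permutation.

**Definition 1.** *A certificate of level $\alpha\in(0,1)$ is a sequence of sets $K_T\subset\mathcal W$, computed from $\mathbf x(1),\dots,\mathbf x(T)$ and possibly randomized, such that*

$$\Pr\{K_T\cap\mathcal W(\mathbf A)\ne\emptyset\}\ge1-\alpha \tag{2.3}$$

*for every $T$, every $\mathbf A$, and all independent stationary sources. It is consistent for $\mathbf s$ if, for every $\mathbf A$,*

$$\sup_{\mathbf W\in K_T}\operatorname{dist}(\mathbf W,\mathcal W(\mathbf A))\to0 \tag{2.4}$$

*in probability, where an empty supremum is zero. The sources are certifiable if at every level some certificate is consistent for them.*

A certificate evaluates any algorithm. Compute the SNR of an output as if $\mathbf{Wx}$ were the sources, and take the worst value over $\mathbf W\in K_T$. With probability at least $1-\alpha$, the true SNR is no smaller.

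It would make no difference to require equation 2.3 only for mixing sources. Indeed, restart each source from a fresh independent copy at the times of a Bernoulli process of rate $\eta$. The new sources are stationary and mixing, and the law of the record changes by at most $nT\eta$ in total variation.

Independence, in contrast, cannot be replaced by the uncorrelatedness assumed by Xie et al. (2009).

**Theorem 1.** *Suppose that equation 2.3 holds for all $\mathbf A$ and all stationary ergodic source vectors whose components have zero mean, unit variance, different autocorrelations, and no cross-correlation at any lag. Then for every stationary ergodic $\mathbf x$ of finite variance and every invertible $\mathbf B$, the set $K_T$ meets $\mathcal W(\mathbf B)$ with probability at least $1-\alpha$.*

All theorems are proved in the appendix. This one uses rare large values, in the manner of Bahadur and Savage (1956).

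## 3 Certifiability Analysis

Write $\nabla_ps(t)=s(t+p)-s(t)$.

**Definition 2.** *The sources are degenerate at lag $p\ge1$ if either of the following holds:*

i. *$\nabla_ps_i=0$ almost surely for some $i$.*

ii. *For some $i\ne j$, $\nabla_ps_i$ and $\nabla_ps_j$ are gaussian processes with proportional autocovariances.*

*They are nondegenerate if they are degenerate at no lag.*

Let $\mathcal C$ be the set of laws on $(\mathbb R^2)^{\mathbb Z}$ of the instantaneous mixtures

$$\mathbf e(t)+\sum_{l=1}^n\mathbf v_l\,r_l(t). \tag{3.1}$$

Here $\mathbf e$ is deterministic, the $\mathbf v_l\in\mathbb R^2$ are unit vectors, and the $r_l$ are independent real processes, not necessarily stationary. Every pair of outputs has its law in $\mathcal C$. A pair of distinct sources stays in $\mathcal C$ when one of them is delayed. The next theorem is a converse.

**Theorem 2 (delay theorem).** *Let the sources be nondegenerate, and let $\mathbf y=\mathbf{Gs}$, where $\mathbf G\in\mathbb R^{n\times n}$ has no zero row. Suppose that for each $i<j$ there is an integer $u_{ij}\neq0$ such that the law of $(y_i(t),y_j(t+u_{ij}))_{t\in\mathbb Z}$ is in $\mathcal C$. Then $\mathbf G$ is a generalized permutation.*

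Unlike the Darmois–Skitovich theorem, this does not assume that the outputs are independent. To turn it into a certificate, we use a special case of theorem 2 of Harris (2020).

**Lemma 1.** *If $(Z_u)_{u\in\mathbb Z}$ is a stationary real sequence, then*

$$\Pr\{Z_0<Z_u\text{ for all }0<|u|\le m\}\le1/(m+1).$$

**Proof.** The translates of this event to the centers $0,1,\dots,m$ are disjoint and equally likely. ∎

From now on,

$$m=\lceil n(n-1)/(2\alpha)\rceil. \tag{3.2}$$

Fix a metric for weak convergence of laws on $(\mathbb R^2)^{\mathbb Z}$. Given signals $y$ and $z$, take the segment $(y(t),z(t+u))$, $m<t\le T-m$. Its empirical law is the law of its periodic extension with a uniformly random time origin. Let $D_u(y,z)$ be the distance from this law to $\mathcal C$.

The *delay test* rejects $\mathbf W\in\mathcal W$ if its outputs $\mathbf y=\mathbf{Wx}$ satisfy, for some $i<j$,

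$$D_0(y_i,y_j)<D_u(y_i,y_j)\quad\text{for all }0<|u|\le m. \tag{3.3}$$

Thus a candidate is rejected when each of these delays worsens the fit of the mixing model. Let $K_T^*$ be the set of matrices that are not rejected, with $K_T^*=\mathcal W$ if $T\le2m$.

**Theorem 3 (certifiability theorem).**

a. *For all independent stationary sources and every $T$, each $\mathbf W\in\mathcal W(\mathbf A)$ lies in $K_T^*$ with probability at least $1-\alpha$.*

b. *If the sources are jointly ergodic and nondegenerate, then $K_T^*$ satisfies equation 2.4 almost surely.*

c. *If each source is ergodic and the sources are degenerate at lag $p$, then no certificate of level $\alpha<p^{-2}$ is consistent for them.*

**Corollary 1.** *Independent, jointly ergodic sources are certifiable if and only if they are nondegenerate. In that case the delay test certifies them.*

The test needs no knowledge of how fast time averages converge, and the same test applies whether the sources are distinguished by their spectra or by nongaussianity.

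## 4 Algorithms and Evaluation

### 4.1 A Computable Bound

The delay test involves a search over $\mathcal W$ and $\mathcal C$, and we do not claim that it is computationally efficient. A second-order version needs only convex optimization.

The lagged covariances of an instantaneous mixture of independent sources are even in the lag, a fact used by Nolte, Meinecke, Ziehe, and Müller (2006) to detect interactions. The odd part of the sample covariances is therefore an observable sampling error. Lemma 1 lets it control the unobservable error as well. With high probability, the sample cross-covariance of two sources is at least as symmetric about some nearby lag $u$ as about 0. The two reflections combine into a translation, so its differences at lag $2u$ are small.

Let $H=\lfloor\sqrt T\rfloor\ge m$, and take all sample moments over $\mathcal T=\{H+1,\dots,T-H\}$. If the sample covariance $\hat{\boldsymbol\Sigma}$ of $\mathbf x$ is singular, no bound is reported. Otherwise put $\mathbf z=\hat{\boldsymbol\Sigma}^{-1/2}\mathbf x$, with sample mean $\bar{\mathbf z}$, and define

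$$\mathbf M(\tau)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(\mathbf z(t)-\bar{\mathbf z})\,\mathbf z(t+\tau)^{\mathrm T},\qquad \nu=\max_{1\le\tau\le H}\frac{\|\mathbf M(\tau)-\mathbf M(-\tau)\|}{1+\tau/m}. \tag{4.1}$$

For a symmetric matrix $\mathbf B$, define the seminorm

$$\beta(\mathbf B)=\max_{1\le u\le m}\inf_{\kappa}\Big\{\nu\sum_\tau\Big(3+\frac{2|\tau|}m\Big)|\kappa(\tau)|+\Big\|\mathbf B-\sum_\tau\kappa(\tau)[\mathbf M(\tau+u)-\mathbf M(\tau-u)]\Big\|\Big\}, \tag{4.2}$$

where $\kappa$ is real and the sums run over $|\tau|\le H-m$. Each infimum is a semidefinite program of size polynomial in $n$ and $T$, and any choice of $\kappa$ bounds it from above.

Put $a=(n-1)\beta(\mathbf I)$ and $b=(n-1)\beta(\mathbf B)$, and let $\Delta$ be the second smallest singular value of $\mathbf B$. Define

$$\varepsilon(\mathbf B)=\sqrt{\frac{1+a}{1-a}}\;\frac{b}{(1-a)\Delta-b} \tag{4.3}$$

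if $(1-a)\Delta>b$, and $\varepsilon(\mathbf B)=1$ otherwise.

The error of an output $y$ is $\operatorname{err}(y)=\min_k(1-\hat\rho^2(y,s_k))^{1/2}$, where $\hat\rho$ is the sample correlation. The SNR used by Xie et al. (2009) equals $-10\log_{10}(2-2\sqrt{1-\operatorname{err}^2})$, which is about $-20\log_{10}\operatorname{err}$.

We say that the sources have *short memory* if they have all moments and, for every $i$ and $r\ge1$,

$$\sum_{\tau_1,\dots,\tau_r}(1+|\tau_1|+\dots+|\tau_r|)\,\big|\operatorname{cum}(s_i(0),s_i(\tau_1),\dots,s_i(\tau_r))\big|<\infty. \tag{4.4}$$

**Theorem 4.**

a. *For all independent stationary sources, the following holds with probability at least $1-\alpha$. For every unit vector $\mathbf w$ and every symmetric $\mathbf B$ with $\mathbf{Bw}=\mathbf 0$,*

$$\operatorname{err}(\mathbf w^{\mathrm T}\mathbf z)\le\varepsilon(\mathbf B).$$

b. *Let the sources be jointly ergodic, with finite nonzero variances and no spectral atom at a multiple of $\pi/u$ for any $1\le u\le m$. Suppose that $\gamma_{s_i}$ differs from the other covariance rates. Let $\hat\gamma$ be the corresponding sample generalized eigenvalue, and put $\mathbf B=\hat{\mathbf C}_{\mathbf z}^{\lambda_L}-\hat\gamma\,\hat{\mathbf C}_{\mathbf z}^{\lambda_S}$. Then $\varepsilon(\mathbf B)\to0$ almost surely. If the sources also have short memory, then $\varepsilon(\mathbf B)=O_P(T^{-1/2})$.*

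In part b, the null vector of $\mathbf B$ is the unmixing vector of the temporal predictability method. As in the reliability index, an eigenvalue gap appears, namely $\Delta$. Equation 4.3 supplies the noise level against which the gap must be measured. It also covers partial extraction, since the other sources need not be separable. Because part a holds simultaneously, $\lambda_L$ and $\lambda_S$ may be tuned on the same record.

### 4.2 An Asymptotically Exact Bound

The constants in equation 4.3 are conservative. We now show that validity for all stationary sources need cost almost nothing asymptotically.

Consider an equivariant algorithm (Cardoso & Laheld, 1996), meaning that its outputs are unchanged, up to order and scale, when the record is multiplied by an invertible matrix. If it produces outputs $y_i$ from an $n$-channel record $\mathbf r$, put

$$\ell(\mathbf r)=\min_\pi\Big(\sum_i\big[1-\hat\rho^2(y_i,r_{\pi(i)})\big]\Big)^{1/2}, \tag{4.5}$$

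where $\pi$ ranges over permutations. Put $\ell=\sqrt n$ if this is undefined. By equivariance, the true error of the algorithm on $\mathbf x$ is $\ell(\mathbf s)$.

Let $N=\lfloor\log T\rfloor$ and suppose that $T>2nNH$. Let $S_k\mathbf r$ be the record whose $i$th channel is $r_i(t+ikH)$, for $nNH<t\le T-nNH$. Run the algorithm on $S_0\mathbf x$ to obtain $\hat{\mathbf W}\in\mathcal W$. Draw $U$ uniformly from $\{0,\dots,N\}$, independently of the data, and fix $\alpha'\in(0,1)$.

Let $q(\mathbf W)$ be the $\lceil(1-\alpha')(N+1)\rceil$th smallest of the numbers $\ell(S_k\mathbf{Wx})$, $-U\le k\le N-U$. Define

$$\varepsilon^*=\sup\{q(\mathbf W):\mathbf W\in K_T^*\cup\{\hat{\mathbf W}\}\}, \tag{4.6}$$

with $\varepsilon^*=\sqrt n$ if $\hat{\mathbf W}$ is undefined. Time-shifted components have been used as surrogate data by Shahbazi, Ewald, Ziehe, and Nolte (2010). Maximizing over a preliminary confidence set is the device of Berger and Boos (1994), and theorem 3 provides the set that it requires.

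To define smoothness, fix finitely many causal filters with exponentially decaying coefficients, including the identity, and start them at the beginning of the record. Let $\theta(\mathbf r)$ list the sample means of all monomials in the filtered channels up to a fixed degree of at least 2. Let $\theta_0$ be its population value for $\mathbf s$. Let $\Pi$ replace each moment by the product of the moments of its single-channel factors.

The algorithm is *smooth at* $\mathbf s$ if, for $\theta$ near $\theta_0$, its unmixing matrix is, up to order and scale, a continuously differentiable function of $\theta$ that equals $\mathbf I$ whenever $\theta=\Pi\theta$.

**Theorem 5.**

a. *For every equivariant algorithm and all independent stationary sources, $\Pr\{\ell(S_0\mathbf s)>\varepsilon^*\}\le\alpha+\alpha'$.*

b. *Let the sources be jointly ergodic and nondegenerate with short memory, and let the algorithm also be smooth at $\mathbf s$. Then $\sqrt T\,\ell(S_0\mathbf s)$ converges in law to $\|\mathbf Z\|$ for a centered gaussian vector $\mathbf Z$, and $\sqrt T\,\varepsilon^*$ converges in probability to the $(1-\alpha')$-quantile of $\|\mathbf Z\|$.*

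The limit is the bound of level $\alpha'$ that one would report if the source laws were known. The only price is the additional $\alpha$, which can be any positive number.

The temporal predictability method is smooth when the covariance rates are distinct, because its two matrices are diagonal when $\theta=\Pi\theta$ and simple eigenvalues have smooth eigenvectors. If theorem 5 is applied to a smooth efficient estimator, the certified error is asymptotically the quantile given by the Cramér–Rao bound. The standard case is maximum likelihood for gaussian autoregressive sources of known order and nonproportional spectra (see Pham & Garat, 1997).

## 5 Examples

These examples are analytical. No simulations are reported.

### 5.1 Sinusoids

Let $s_k(t)=\sqrt2\cos(2\pi f_kt+\phi_k)$, with independent uniform phases and with $1,f_1,\dots,f_n$ rationally independent. These sources are jointly ergodic and nondegenerate, so they are certifiable, although their mixtures share Koopman eigenvalues. For $\lambda_L\ne\lambda_S$, the covariance rate is an injective function of $\cos2\pi f_k$, so theorem 4b applies to every source.

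Rational frequencies behave differently. The source $\sin(2\pi800t)$ of Xie et al. (2009), sampled at step 0.001, has period 5. Suppose that it is given a uniformly random starting sample and is one of several independent stationary sources. By the proof of theorem 3c, every certificate then retains, with probability at least $1-5\alpha$, a matrix that adds any prescribed multiple of it to another output.

### 5.2 Equal Spectra, Heavy Tails, and Long Memory

Sources with independent uniform samples cannot be separated by temporal predictability, but the delay test certifies them. It also certifies sources with independent Cauchy samples, and fractional gaussian noises with different Hurst indices.

### 5.3 Separable but Not Certifiable

Let $s_1(t)=g_1(t)+\sigma(-1)^t$ and $s_2(t)=g_2(t)$. Here $g_1$ and $g_2$ are standard gaussian white noises, $\sigma$ is a fair sign, and all three are independent. The sources are jointly ergodic, and neither is periodic. Their autocorrelations differ, so the temporal predictability method with suitable parameters separates them as $T\to\infty$. Yet they are degenerate at lag 2, and no certificate of level below $1/4$ is consistent for them.

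## 6 Conclusion

For independent, jointly ergodic sources, a separation can be certified from the observations exactly when the sources are nondegenerate. Validity requires only independence and stationarity, whereas uncorrelatedness is not enough. Under the further conditions of theorems 4 and 5, the certified error decreases at the rate $T^{-1/2}$ and can be made asymptotically exact. The guarantees hold for each fixed record length and for noiseless invertible mixtures. Sensor noise, optional stopping, and consistency without joint ergodicity are not treated here.

## Appendix

We use the following classical facts. For the first three, see Kagan, Linnik, and Rao (1973).

- A continuous function whose differences of some fixed order vanish near 0, for all small steps, is a polynomial near 0.
- A characteristic function that is the exponential of a polynomial near 0 is gaussian (Marcinkiewicz).
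- Independent summands of a gaussian variable are gaussian (Cramér).
- Limits in probability of gaussian vectors are gaussian, and a tight family of gaussian variables is bounded in $L^2$.

By the last fact, if $s$ is stationary and $\nabla_ps$ is gaussian, then

$$\sup_{K\ge1}E[s(t+Kp)-s(t)]^2<\infty,\qquad\text{and hence}\qquad E\,\nabla_ps(t)=0. \tag{A.1}$$

**Proof of Theorem 1.** Put $\mathbf y=\mathbf B^{-1}\mathbf x$. Take two i.i.d. arrays of bounded, mean-zero variables $\epsilon_i(t)$ and $e_i(t)$, independent of each other and of $\mathbf x$, with $\Pr\{\epsilon_i(t)=1\}=\Pr\{e_i(t)=0\}=1-\eta$. Set

$$s_i'(t)=\epsilon_i(t)y_i(t)+e_i(t)+e_i(t-i).$$

The vector $\mathbf s'$ is ergodic, being a factor of the product of an ergodic process and an i.i.d. process. Its components have mean zero and are uncorrelated at all lags. The autocovariance of $s_i'$ is nonzero exactly at the lags $0$ and $\pm i$. Rescaling the sources does not change $\mathcal W(\mathbf B)$, so the hypothesis applies to $\mathbf{Bs}'$. With probability at least $1-3nT\eta$, we have $\mathbf{Bs}'(t)=\mathbf x(t)$ for $1\le t\le T$. Let $\eta\to0$. ∎

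For a process $X$ and a finitely supported sequence $\xi$, write $\langle\xi,X\rangle=\sum_t\xi(t)X(t)$ and $\psi_X(\xi)=\log Ee^{i\langle\xi,X\rangle}$. Identities between these functionals are meant to hold near the origin of each finite-dimensional space of arguments. The next lemma adapts the finite difference method of Darmois and Skitovich.

**Lemma 2.** *Let $(V\eta)(t)=\eta(t+u)$ for an integer $u$, possibly zero. Let $X_1,\dots,X_n$ be independent processes, and suppose that*

$$\sum_k\psi_{X_k}(a_k\xi+b_k\eta)=\sum_l\psi_{Y_l}(a_l'\xi+b_l'V\eta)+Q(\xi,\eta), \tag{A.2}$$

*for finitely many processes $Y_l$, nonzero pairs $(a_l',b_l')$, and a polynomial $Q$ of degree at most 2. Fix $k$ with $a_kb_k\ne0$, and put*

$$P_l(z)=a_kb_l'z-b_ka_l',\qquad P=\prod_lP_l.$$

*Then $P(V^{-1})X_k$ is a gaussian process.*

**Proof.** Let $X=\sum_jc_jX_j$, summed over those $j$ for which $(a_j,b_j)=c_j(a_k,b_k)$ for some $c_j$. These indices contribute $\psi_X(a_k\xi+b_k\eta)$ to equation A.2.

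Fix a finitely supported $\zeta$ and a small $\delta$. We remove all other terms by finite differences in $(\xi,\eta)$:

- A remaining term $j$ on the left is unchanged by the increment $(b_jh,-a_jh)$. Take $h=\delta P(V)\zeta/(a_kb_j-b_ka_j)$.
- The term $l$ on the right is unchanged by the increment $(b_l'Vh,-a_l'h)$. Take $h=\delta\,(P/P_l)(V)\zeta$.
- Three differences with the increment $(\delta P(V)\zeta/a_k,0)$ remove $Q$.

Each increment moves $a_k\xi+b_k\eta$ by exactly $\delta P(V)\zeta$. Apply all these differences at the point $(\vartheta P(V)\zeta/a_k,0)$. We find that a difference of fixed order and step $\delta$ of the function $\vartheta\mapsto\psi_X(\vartheta P(V)\zeta)$ vanishes for all small $\vartheta$ and $\delta$.

This function is therefore a polynomial near 0, and $\langle P(V)\zeta,X\rangle$ is gaussian. By Cramér's theorem, so is $\langle P(V)\zeta,X_k\rangle=\langle\zeta,P(V^{-1})X_k\rangle$. Since $\zeta$ was arbitrary, the lemma follows. ∎

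**Proof of Theorem 2.** Let $p$ be a common multiple of the numbers $2|u_{ij}|$. In steps 1 and 2, fix $i<j$ and write $u=u_{ij}$, $a_k=G_{ik}$, and $b_k=G_{jk}$. Represent the law of $(y_i(t),y_j(t+u))$ by equation 3.1, with $\mathbf v_l=(a_l',b_l')$.

*1. If $a_kb_k\ne0$, then $\nabla_ps_k$ is gaussian.* Since $\langle\eta,y_j\rangle=\langle V\eta,Vy_j\rangle$, equation A.2 holds with $X_k=s_k$, $Y_l=r_l$, and a linear $Q$. Put $L=V^{-1}$. By lemma 2, $P(L)s_k$ is gaussian for a nonzero polynomial $P$ whose roots are real.

Up to a constant and a shift, a factor whose root is not $\pm1$ has the form $1-cL^{\pm1}$ with $|c|<1$. If $X$ is stationary and $Y=(1-cL^{\pm1})X$ is gaussian, then

$$\sum_{l=0}^{K-1}(cL^{\pm1})^lY=X-c^KL^{\pm K}X\to X$$

in probability at each time, so $X$ is gaussian. All such factors can thus be removed. It follows that $(1-L^2)^Rs_k$ is gaussian for some $R\ge1$.

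If $R\ge2$, put $X=(1-L^2)^{R-2}s_k$ and $Y=(1-L^2)X$. Then

$$Y-\frac{X-L^{2K}X}K=\Big(1-\frac1K\sum_{l=0}^{K-1}L^{2l}\Big)Y.$$

The right side is a finite filter of $(1-L^2)Y$ and so is gaussian. The left side tends to $Y$ in probability. By induction we reach $R=1$. Finally, $\nabla_ps_k$ is, up to sign, a sum of shifts of $(1-L^2)s_k$.

*2. The differenced outputs have no cross term.* For $a_kb_k\ne0$, let $d_k$ be the autocovariance of $\nabla_ps_k$. Put $d=\sum a_kb_kd_k$, summed over these $k$. We show that $d=0$.

Let $\Psi(\xi,\eta)$ be the joint log characteristic functional of $\nabla_py_i$ and $V\nabla_py_j$. By step 1,

$$\Psi(\xi,\eta)-\Psi(\xi,0)-\Psi(0,\eta)=-\sum_{t,t'}\xi(t)\eta(t')\,d(t'+u-t). \tag{A.3}$$

Also, $\Psi$ equals $\sum_l\psi_{\nabla_pr_l}(a_l'\xi+b_l'\eta)$ plus a linear term. Apply lemma 2 to the processes $\nabla_pr_l$, with shift zero and with the pairs $(1,0)$ and $(0,1)$ on the right. It shows that $\nabla_pr_l$ is gaussian whenever $a_l'b_l'\ne0$. The left side of equation A.3 therefore equals

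$$-\sum_{l:\,a_l'b_l'\ne0}a_l'b_l'\operatorname{cov}(\langle\xi,\nabla_pr_l\rangle,\langle\eta,\nabla_pr_l\rangle),$$

which is symmetric in $\xi$ and $\eta$. Hence $d(u+\tau)=d(u-\tau)$ for all $\tau$. As $d$ is also even, it has period $2|u|$ and thus period $p$. Consequently,

$$Kd(\tau)=\sum_{l=0}^{K-1}d(\tau+lp)=\sum_{k:\,a_kb_k\neq0}a_kb_k\operatorname{cov}\big(\nabla_ps_k(0),\,s_k(\tau+Kp)-s_k(\tau)\big).$$

By equation A.1, this is bounded in $K$. So $d=0$.

*3. No source enters two outputs.* Call a column of $\mathbf G$ shared if it has at least two nonzero entries. For a shared column $k$, we have $d_k(0)>0$, because otherwise equation A.1 would give $\nabla_ps_k=0$. For the other columns, put $d_k\equiv1$. By step 2, $\mathbf G\operatorname{diag}(d_k(\tau))\mathbf G^{\mathrm T}$ is diagonal for every $\tau$.

At $\tau=0$ its diagonal is positive, since $\mathbf G$ has no zero row. Normalizing the rows of $\mathbf G\operatorname{diag}(d_k(0))^{1/2}$ thus gives an orthogonal matrix $\mathbf O$ with the same zero pattern as $\mathbf G$. With $\rho_k=d_k/d_k(0)$, we have $\mathbf O\operatorname{diag}(\rho_k(\tau))=\boldsymbol\Lambda(\tau)\mathbf O$ for a diagonal $\boldsymbol\Lambda(\tau)$. So $O_{ik}\ne0$ implies $\rho_k=\Lambda_{ii}$.

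Suppose that column $k$ is nonzero in two rows $i$ and $j$. These rows are orthogonal, so another column $k'$ is nonzero in both. Then $\nabla_ps_k$ and $\nabla_ps_{k'}$ are gaussian and $\rho_k=\rho_{k'}$, contrary to nondegeneracy. Thus $\mathbf O$ is a signed permutation. ∎

**Proof of Theorem 3.** *Part a.* For $\mathbf W\in\mathcal W(\mathbf A)$, the outputs are independent and stationary. Shifting $y_j$ alone preserves the law of $(y_i,y_j)$, so $(D_u(y_i,y_j))_{u\in\mathbb Z}$ is stationary. By lemma 1, a given pair causes rejection with probability at most $1/(m+1)$. Sum over the pairs and use equation 3.2.

*Part b.* We first show that $\mathcal C$ is closed. Take a weakly convergent sequence of laws of the form 3.1, and adjust $\mathbf e$ so that every $r_l(t)$ has median zero. Let $\mathbf Y$ be the mixture and $\mathbf Y'$ an independent copy. The symmetrization inequalities give

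$$\Pr\{|r_l(t)|>K\}\le4\Pr\{\|\mathbf Y(t)-\mathbf Y'(t)\|>K\}.$$

So each $r_l(t)$ is tight along the sequence, and then each $\mathbf e(t)$ is bounded. Along a subsequence, $\mathbf e$, the $\mathbf v_l$, and the laws of the $r_l$ all converge. The limit therefore has the form 3.1.

By the ergodic theorem, almost surely the empirical law of the blocks of $\mathbf x$ of each fixed length converges weakly to the true law. Fix such a realization. Suppose that $\mathbf W_T\in K_T^*$ tends to $\mathbf W$ along a subsequence. For every $i<j$, some $0<|u_{ij}|\le m$ satisfies $D_{u_{ij}}\le D_0$. Pass to a further subsequence on which the $u_{ij}$ are constant.

On a finite set of coordinates, the empirical law that defines $D_u$ is, up to $O(1/T)$ in total variation, the image of an empirical block law of $\mathbf x$ under a convergent linear map. It therefore tends to the law of $(y_i(t),y_j(t+u))$, where $\mathbf y=\mathbf{WAs}$. For $u=0$ this law is in $\mathcal C$. Hence $D_0\to0$, and so $D_{u_{ij}}\to0$.

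Since $\mathcal C$ is closed and $\mathbf{WA}$ has no zero row, theorem 2 gives $\mathbf W\in\mathcal W(\mathbf A)$. Compactness of $\mathcal W$ yields equation 2.4.

*Part c.* We construct independent stationary sources $\mathbf s'$ and an invertible $\mathbf R$, not a generalized permutation, such that

$$\Pr\{\mathbf s'=\mathbf{Rs}\mid\mathbf s\}\ge p^{-2}. \tag{A.4}$$

This suffices. With $\mathbf A'=\mathbf{AR}^{-1}$, the law of $\mathbf{As}$ is then at most $p^2$ times the law of $\mathbf A'\mathbf s'$. A certificate computed from $\mathbf{As}$ thus meets $\mathcal W(\mathbf A')$ with probability at least $1-p^2\alpha$, for every $T$. The finite sets $\mathcal W(\mathbf A)$ and $\mathcal W(\mathbf A')$ are disjoint, so equation 2.4 fails.

An ergodic process of period $p$ is uniform on at most $p$ sequences. If $s_1$ has period $p$, let $\tilde s_1$ be a copy independent of $\mathbf s$, and replace $s_2$ by $s_2+c\tilde s_1$ for any $c\ne0$. Given $\mathbf s$, the event $\tilde s_1=s_1$ has probability at least $1/p$. This proves equation A.4, even with $1/p$ on the right.

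Otherwise, we may assume that $\nabla_ps_1$ and $\nabla_ps_2$ are gaussian and, after rescaling, have the same law. For $i=1,2$, equation A.1 provides a weak $L^2$ limit point $g_i(0)$ of

$$\frac1K\sum_{l=1}^K[s_i(0)-s_i(lp)].$$

Let $g_i(t)$ be its time translates. They lie in the closed linear span of $\nabla_ps_i$, so $g_i$ is a centered stationary gaussian process. Telescoping and equation A.1 give $\nabla_pg_i=\nabla_ps_i$. Hence $v_i=s_i-g_i$ has period $p$. Both $g_i$ and $v_i$ are ergodic, being factors of $s_i$.

An ergodic centered gaussian process has an atomless spectral measure and is weakly mixing (Cornfeld, Fomin, & Sinai, 1982, chap. 14). The spectral measure of $g_i$ is thus $|1-e^{ip\omega}|^{-2}$ times that of $\nabla_ps_i$, so $g_1$ and $g_2$ have the same law. Moreover, for each possible sequence $v$, $\Pr\{v_i=v\mid g_i\}$ is invariant under the shift by $p$, and so is constant by weak mixing. Therefore $g_1,g_2,v_1,v_2$ are independent.

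Let $(\tilde v_1,\tilde v_2)$ be a copy of $(v_1,v_2)$ independent of $\mathbf s$. Put

$$s_1'=\frac{g_1+g_2+v_1+v_2}{\sqrt2},\qquad s_2'=\frac{g_1-g_2+\tilde v_1-\tilde v_2}{\sqrt2},$$

and leave the other sources unchanged. The new sources are stationary, and they are independent because $g_1+g_2$ and $g_1-g_2$ are. Given $\mathbf s$, the event $(\tilde v_1,\tilde v_2)=(v_1,v_2)$ has probability at least $p^{-2}$. On this event, $s_1'$ and $s_2'$ equal $(s_1\pm s_2)/\sqrt2$. This proves equation A.4. ∎

**Proof of Theorem 4.** *Part a.* Fix $i<j$, and let $\bar s_i$ be the sample mean of $s_i$. For all integers $\tau$ and $u$, put

$$g(\tau)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(s_i(t)-\bar s_i)s_j(t+\tau),\qquad Z_u=\max_{1\le\tau\le H}\frac{|g(u+\tau)-g(u-\tau)|}{1+\tau/m}.$$

The sequence $(Z_u)$ is stationary. By lemma 1, with probability at least $1-\alpha$, every pair has some $0<|u|\le m$ with $Z_u\le Z_0$. We work on this event. For $|\tau|\le H-m$,

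$$|g(\tau+u)-g(\tau-u)|\le|g(u+\tau)-g(u-\tau)|+|g(u-\tau)-g(\tau-u)|\le\Big(3+\frac{2|\tau|}m\Big)Z_0. \tag{A.5}$$

The left side is unchanged when $u$ is replaced by $|u|$.

When $\hat{\boldsymbol\Sigma}$ is nonsingular, $s_i=\sigma_i\mathbf q_i^{\mathrm T}\mathbf z$ with $\sigma_i>0$ and linearly independent unit vectors $\mathbf q_i$. Then $g(\tau)=\sigma_i\sigma_j\mathbf q_i^{\mathrm T}\mathbf M(\tau)\mathbf q_j$ for $|\tau|\le H$, and $Z_0\le\sigma_i\sigma_j\nu$. Equations A.5 and 4.2 give

$$|\mathbf q_i^{\mathrm T}\mathbf B\mathbf q_j|\le\beta(\mathbf B)\quad\text{for all }i\ne j\text{ and all symmetric }\mathbf B. \tag{A.6}$$

Assume that $(1-a)\Delta>b$, since otherwise the claim is trivial. Let $\mathbf Q$ have rows $\mathbf q_i^{\mathrm T}$. By equation A.6, $\|\mathbf{QQ}^{\mathrm T}-\mathbf I\|\le a$ and $\mathbf{QBQ}^{\mathrm T}=\boldsymbol\Lambda+\mathbf E$, where $\boldsymbol\Lambda$ is diagonal and $\|\mathbf E\|\le b$. The second smallest singular value of $\mathbf{QBQ}^{\mathrm T}$ is at least $(1-a)\Delta$. By Weyl's inequality, there is an index $i$ such that $|\Lambda_{jj}|\ge(1-a)\Delta-b$ for all $j\ne i$.

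Write $\mathbf w=\mathbf Q^{\mathrm T}\mathbf v$, so that $\|\mathbf v\|\le(1-a)^{-1/2}$. From $\mathbf{Bw}=\mathbf0$ we get $\boldsymbol\Lambda\mathbf v=-\mathbf{Ev}$. Let $\mathbf v'$ be $\mathbf v$ with its $i$th entry set to zero. Then

$$\|\mathbf v'\|\le\frac{b\,\|\mathbf v\|}{(1-a)\Delta-b}.$$

Since $\hat\rho(\mathbf w^{\mathrm T}\mathbf z,s_i)=\mathbf w^{\mathrm T}\mathbf q_i$, we conclude that

$$\operatorname{err}(\mathbf w^{\mathrm T}\mathbf z)\le\|\mathbf w-v_i\mathbf q_i\|=\|\mathbf Q^{\mathrm T}\mathbf v'\|\le\sqrt{1+a}\,\|\mathbf v'\|\le\varepsilon(\mathbf B).$$

*Part b.* Scale the sources to unit variance, and let $c_k(\tau)$ be their autocovariances. Let $\mathbf M_{\mathbf x}$ be as in equation 4.1 with $\mathbf x$ in place of $\mathbf z$. Put

$$\delta_T=\max_{|\tau|\le H}\frac{\|\mathbf M_{\mathbf x}(\tau)-\mathbf A\operatorname{diag}(c_k(\tau))\mathbf A^{\mathrm T}\|}{1+|\tau|/m}+\sum_{\lambda\in\{\lambda_L,\lambda_S\}}\|\hat{\mathbf C}_{\mathbf x}^\lambda-\mathbf A\operatorname{diag}(c_{s_k}^\lambda)\mathbf A^{\mathrm T}\|.$$

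By the ergodic theorem, the last sum and the term at each fixed lag tend to zero almost surely. Also, $\|\mathbf M_{\mathbf x}(\tau)\|\le|\mathcal T|^{-1}\sum_{t=1}^T\|\mathbf x(t)\|^2$, which stays bounded. Hence $\delta_T\to0$ almost surely.

Under equation 4.4, each norm in $\delta_T$ has mean square $O(1/T)$, uniformly in $\tau$; this follows from equation A.7 below. Since $\sum_\tau(1+|\tau|/m)^{-2}<\infty$, we then have $\delta_T=O_P(T^{-1/2})$. It remains to show that $\varepsilon(\mathbf B)=O(\delta_T)$.

The $c_k$ are even, so $\nu=O(\delta_T)$. The matrix $\mathbf O=(\mathbf{AA}^{\mathrm T})^{-1/2}\mathbf A$ is orthogonal. For fixed $\tau$ and for $\lambda\in\{1,\lambda_L,\lambda_S\}$,

$$\mathbf M(\tau)=\mathbf O\operatorname{diag}(c_k(\tau))\mathbf O^{\mathrm T}+O(\delta_T),\qquad\hat{\mathbf C}_{\mathbf z}^\lambda=\mathbf O\operatorname{diag}(c_{s_k}^\lambda)\mathbf O^{\mathrm T}+O(\delta_T).$$

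Fix $1\le u\le m$. Suppose that $\mathbf h\in\mathbb R^n$ is orthogonal to the vectors $(c_k(\tau+u)-c_k(\tau-u))_k$ for all $\tau$. Then $\sum_kh_kc_k$ has period $2u$, so the signed measure $\sum_kh_k\mu_{s_k}$ is carried by the multiples of $\pi/u$. By assumption it is then zero, and equation 2.2 gives $\sum_kh_kc_{s_k}^\lambda=0$.

Thus $(c_{s_k}^\lambda)_k$ is a finite linear combination of these vectors. Use its coefficients as $\kappa$ in equation 4.2 to get $\beta(\hat{\mathbf C}_{\mathbf z}^\lambda)=O(\delta_T)$. Since $\hat{\mathbf C}_{\mathbf z}^1=\mathbf I$ and $\hat\gamma\to\gamma_{s_i}$, both $a$ and $b$ are $O(\delta_T)$. Finally,

$$\Delta\to\min_{k\ne i}c_{s_k}^{\lambda_S}|\gamma_{s_k}-\gamma_{s_i}|>0.\qquad∎$$

**Proof of Theorem 5.** *Part a.* Fix $\mathbf W_0\in\mathcal W(\mathbf A)$, and put $\ell_k=\ell(S_k\mathbf W_0\mathbf x)$. Shifting channel $i$ by $iH$, for every $i$, preserves the law of $\mathbf W_0\mathbf x$. So $(\ell_k)$ is stationary, and the vector $(\ell_{j-U})_{0\le j\le N}$ is independent of $U$. Its $U$th entry is the true error, and at most $\alpha'(N+1)$ of its entries exceed $q(\mathbf W_0)$. Hence $\Pr\{\ell_0>q(\mathbf W_0)\}\le\alpha'$. By theorem 3a, $\Pr\{\mathbf W_0\notin K_T^*\}\le\alpha$.

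*Part b.*

*1. Reduction.* By theorem 3b and smoothness, $K_T^*\cup\{\hat{\mathbf W}\}$ shrinks to $\mathcal W(\mathbf A)$ in probability. So there are constants $\eta_T\to0$ such that, with probability tending to 1, every candidate $\mathbf{Wx}$ equals $\mathbf{Gs}$ up to order and scale, with $\|\mathbf G-\mathbf I\|\le\eta_T$. The loss $\ell$ ignores order and scale. Reordering only changes the shifts to $u_i=\pi(i)kH$, for one of finitely many permutations $\pi$. We fix $\pi$ and keep the notation $S_k$.

Near $\theta_0$, let $\boldsymbol\Sigma(\theta)$ be the covariance matrix of the record and $\mathbf w_i(\theta)$ the $i$th unmixing vector. Let $\Phi_i$ be the component of $\boldsymbol\Sigma^{1/2}\mathbf w_i/\|\boldsymbol\Sigma^{1/2}\mathbf w_i\|$ orthogonal to the $i$th column of $\boldsymbol\Sigma^{1/2}$. Then $\Phi=(\Phi_i)_i$ is continuously differentiable, $\ell=\|\Phi(\theta)\|$, and $\Phi(\Pi\theta)=0$.

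The start-up transients of the filters decay exponentially in every $L^r$, so they change $\theta$ by $O_P(1/T)$, uniformly in $k$ and bounded $\mathbf G$. We may therefore use stationary filters. The filtered sources satisfy the joint version of equation 4.4.

*2. Two moment bounds.* A joint cumulant of products is the sum, over indecomposable partitions, of products of cumulants (Brillinger, 1981, theorem 2.3.2). Let $\bar F_1,\dots,\bar F_r$ be time averages of fixed monomials in the filtered sources, with arbitrary time offsets on the factors. Then, uniformly in the offsets,

$$\operatorname{cum}(\bar F_1,\dots,\bar F_r)=O(T^{1-r}). \tag{A.7}$$

Indeed, for an indecomposable partition, the time differences within its blocks determine $t_2-t_1,\dots,t_r-t_1$. For fixed $t_1$, the sum over $t_2,\dots,t_r$ is thus bounded by a product of absolute sums of cumulants.

Next, let $F_i(t)$ be monomials in the filtered sources at time $t$. For $k\ne0$,

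$$E\prod_iF_i(u_i)-\prod_iEF_i(0)=O(1/H). \tag{A.8}$$

To see this, expand both terms in cumulants. Each partition that does not cancel has a block containing two times at least $H$ apart. By equation 4.4, the cumulant of that block is $O(1/H)$.

*3. Linearization.* Put $\theta_k(\mathbf G)=\theta(S_k\mathbf{Gs})$ and $R_k(\mathbf G)=\theta_k(\mathbf G)-\Pi\theta_k(\mathbf G)$. The entries of $R_k$ are polynomials in $\mathbf G$. With a bar denoting the time average, their coefficients are finite sums of terms

$$\overline{\prod_iF_i(t+u_i)}-\prod_i\overline{F_i(t+u_i)}. \tag{A.9}$$

By equations A.7 and A.8, these are $O_P(T^{-1/2})$, uniformly in $k\ne0$. For $\|\mathbf G-\mathbf I\|\le\eta_T$, we thus have $\theta_k(\mathbf G)=\theta_0+o_P(1)$ and $R_k(\mathbf G)=R_k(\mathbf I)+o_P(T^{-1/2})$.

Put $\mathbf Z_k=\sqrt T\,\Phi'(\theta_0)R_k(\mathbf I)$. Expanding $\Phi(\theta)-\Phi(\Pi\theta)$ gives, for every $\epsilon>0$,

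$$\sup_{k\ne0}\Pr\Big\{\sup_{\|\mathbf G-\mathbf I\|\le\eta_T}\big|\sqrt T\,\ell(S_k\mathbf{Gs})-\|\mathbf Z_k\|\big|>\epsilon\Big\}\to0. \tag{A.10}$$

*4. Asymptotic independence.* At $\mathbf G=\mathbf I$, each $F_i$ depends only on $s_i$. Write $\tilde F_i=F_i-EF_i$. Up to $O_P(1/T)$, expression A.9 is a fixed linear combination of the mean-zero averages $\overline{\prod_{i\in J}\tilde F_i(t+u_i)}$ with $|J|\ge2$.

Consider two such averages, at shifts $k$ and $k'$. By independence, they are uncorrelated unless they have the same set $J$. In that case, with $T'=T-2nNH$, their covariance is

$$\frac1{T'}\sum_{|\tau|<T'}\Big(1-\frac{|\tau|}{T'}\Big)\prod_{i\in J}C_i\big(\tau+\pi(i)(k'-k)H\big),$$

where the $C_i$ are absolutely summable covariance sequences. For $k=k'$, the sum has a limit that depends on neither $k$ nor $\pi$. For $k\ne k'$, it tends to zero uniformly, because two factors are centered at least $H$ apart. By equation A.7, cumulants of order $r\ge3$ vanish in the limit after scaling by $\sqrt T$.

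Hence, along any sequences $k\ne k'$, the pair $(\mathbf Z_k,\mathbf Z_{k'})$ converges in law to two independent copies of one centered gaussian vector $\mathbf Z$. Since $\ell(S_0\mathbf s)$ has the law of $\ell(S_1\mathbf s)$, equation A.10 gives the first claim.

*5. The quantile.* Condition on $U$. By step 4 and Chebyshev's inequality, as in Hoeffding (1952), the empirical law of the $\|\mathbf Z_k\|$, $-U\le k\le N-U$, converges in probability to the law of $\|\mathbf Z\|$. By Markov's inequality, the fraction of indices at which the event in equation A.10 occurs tends to zero in probability. The single index $k=0$ is negligible because $N\to\infty$.

The $(1-\alpha')$-quantile of $\|\mathbf Z\|$ is unique, since either $\mathbf Z=\mathbf0$ or the distribution function is strictly increasing on $[0,\infty)$. So $\sqrt T\,q(\mathbf W)$ converges in probability to this quantile, uniformly over the nonempty set in equation 4.6. ∎
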